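# Minimax Rates for Multivariate Functional Principal Components of Sparse Gaussian Data on Different (Dimensional) Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate functional principal component analysis, elements on domains of different dimension share one set of eigenvalues and scores. We ask how many measurements per subject an element needs in order not to limit the accuracy of the whole analysis. We consider $N$ independent Gaussian subjects. Element $j$ has mean-square Hölder smoothness $s_j$ on a $d_j$-dimensional cube. It is observed either completely or, with Gaussian errors, at a fixed number $n_j\ge2$ of independent uniform locations per subject. For an eigenvalue of fixed index that is separated from the rest of the spectrum, the minimax rate is $N^{-\beta+o(1)}$, where $\beta$ is the smallest of $1/2$ and the numbers $2n_js_j/(4s_j+d_j)$ of the sampled elements. A bounded number of measurements thus enters the exponent. Root-$N$ estimation is possible if and only if $n_j\ge1+d_j/(4s_j)$ for every sampled element. Up to a factor $N^{o(1)}$, the minimax rate for each element of the eigenfunction is the slower of the eigenvalue rate and that element's own nonparametric rate. For bounded processes that need not be Gaussian, no fixed number of measurements gives root-$N$ estimation when a sampled element has $d_j>4s_j$.

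## 1 Introduction

Multivariate functional principal component analysis (MFPCA) describes the joint variation of several functions recorded on the same subject. In the framework of Happ and Greven (2018), these elements may have domains of different dimension, and some may be sparsely observed. All of them enter one eigenvalue problem. A rough, sparsely sampled element can therefore affect the eigenvalues, and even the parts of the eigenfunctions that belong to other elements. It is natural to ask how strong this effect is and how many measurements remove it.

For illustration, take a Gaussian pair consisting of a twice differentiable curve and a three-dimensional field of smoothness $1/4$. The curve is measured twice per subject and the field $n_2$ times, at random locations. The results below give the following minimax exponents $e$, meaning rates $N^{-e+o(1)}$.

| | $n_2=2$ | $n_2=3$ | $n_2\ge4$ |
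|---|---|---|---|
| Eigenvalue | $1/4$ | $3/8$ | $1/2$ |
| Curve element of the eigenfunction | $1/4$ | $3/8$ | $2/5$ |
| Field element of the eigenfunction | $1/14$ | $1/14$ | $1/14$ |

A third and a fourth measurement of the field do not change the exponent for the field itself. They do improve the exponents for the eigenvalue and for the curve.

In the minimax rates for sparse functional principal components known to us, a bounded number $n\ge2$ of measurements per curve affects only constants. Hall et al. (2006) obtained root-$N$ eigenvalues and nonparametric eigenfunction rates for smooth curves. Yan and Yao (2026) treat eigenfunctions of growing index, and Belhakem (2026) treats the leading eigenprojection for rough Gaussian curves. Common grids are studied by Belhakem et al. (2025) and Holzmann and Wilk (2026). For multivariate sparse data, estimators have been proposed by Li et al. (2020) and Mbaka and Carey (2026).

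The closest result is due to Chang and Hu (2026). For bounded curves of Sobolev-type smoothness $s$ on an interval, they obtain a squared eigenvalue error of order $N^{-1}+(Nn)^{-8s/(4s+1)}$. For bounded $n$, this is the quadratic functional rate of Bickel and Ritov (1988), whose $d$-dimensional exponent is $\min\{1/2,\,4s/(4s+d)\}$.

We show that for Gaussian data this exponent describes only the case $n=2$. Every further measurement adds $2s/(4s+d)$, until $1/2$ is reached. The reason is that $n$ measurements per subject give unbiased estimates of the first $n-1$ powers of the covariance operator. We prove that the resulting exponent cannot be improved, and we determine how it carries over to each element of the eigenfunctions.

Several tools are borrowed. Expansion around a pilot estimate, with a joint truncation of several resolution levels, goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Kong and Valiant (2017) estimate spectral moments by products over independent observations. The lower bound uses moment matching, as in Lepski et al. (1999), and clusters of nearby design points, as in Shen et al. (2020).

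Section 2 gives the model and the underlying cumulant identity. Section 3 contains the estimator and the rates, and Section 4 discusses their scope. All proofs follow the references.

## 2 Theoretical Foundations

### 2.1 Data Structure and Notation

Let $X=(X^{(1)},\dots,X^{(p)})$, $p\ge2$, be a jointly measurable process with elements on $\mathcal T_j=[0,1]^{d_j}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal H=L^2(\mathcal T_1)\times\dots\times L^2(\mathcal T_p)$. Let $P_j$ be the projection onto the $j$-th element. The covariance operator $\Gamma$ has eigenvalues $\nu_1\ge\nu_2\ge\dots$ and orthonormal eigenfunctions $\psi_1,\psi_2,\dots$. We fix an index $m$, take independent copies $X_1,\dots,X_N$ of $X$, and assume the following.

**(A1)** Each element is either *complete*, so that $X_i^{(j)}$ is observed, or *sampled*. For a sampled element we observe the locations $T_{il}^{(j)}$ and the values
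$$Y_{il}^{(j)}=X_i^{(j)}(T_{il}^{(j)})+\varepsilon_{il}^{(j)},\qquad l=1,\dots,n_j,$$
with fixed $n_j\ge2$. The locations are uniform on $\mathcal T_j$, and the errors are $\mathrm N(0,\sigma^2)$ with fixed $\sigma>0$. Processes, locations and errors are mutually independent.

**(A2)** $X$ is Gaussian and $|\mathbb EX^{(j)}(t)|\le L$ for all $j$ and $t$.

**(A3)** For every random variable $U$ with $\mathbb EU^2\le1$, the function $t\mapsto\operatorname{Cov}(U,X^{(j)}(t))$ has Hölder norm of order $s_j>0$ at most $L$.

**(A4)** $\min(\nu_{m-1}-\nu_m,\ \nu_m-\nu_{m+1})\ge g>0$, where $\nu_0=\infty$.

(A3) is mean-square Hölder smoothness. For $s_j\le1$, it amounts to a bounded variance together with $\operatorname{Var}(X^{(j)}(t)-X^{(j)}(t'))\le C|t-t'|^{2s_j}$. The mean is unknown and need not be smooth, and $\Gamma$ may have infinite rank. Let $\mathcal P$ be the class of laws satisfying (A2)–(A4). Constants $C$ may depend on the fixed parameters, but not on $N$ or on the law in $\mathcal P$.

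For a sampled element, put
$$\beta_j=\frac{2n_js_j}{4s_j+d_j},\qquad \kappa_j=\frac{s_j}{2s_j+d_j}.$$
For a complete element, put $\kappa_j=1/2$. Finally, let
$$\beta=\min\big(\{1/2\}\cup\{\beta_j: j\text{ sampled}\}\big).$$

From a complete element we may generate $n_j=\lceil1+d_j/(4s_j)\rceil$ measurements as in (A1). With this convention and $a_j=2s_j/d_j$, we have $\beta\le\beta_j=n_ja_j/(1+2a_j)$ for all $j$.

### 2.2 Powers of the Covariance Operator as Cumulants

For $\alpha\in\mathbb N_0^p$, let $G_\alpha$ be the sum of the operators $\Gamma P_{j_1}\Gamma\cdots P_{j_r}\Gamma$ over all sequences in which each $j$ occurs $\alpha_j$ times. In particular, $G_0=\Gamma$ and $\sum_{|\alpha|=r}G_\alpha=\Gamma^{r+1}$.

**Proposition 1 (Cumulant Representation).** *Assume (A1)–(A3). For $f,h\in\mathcal H$, the joint cumulant of $\langle X,h\rangle$, $\langle X,f\rangle$ and $\alpha_j$ repetitions of each $\|X^{(j)}\|^2$ equals $2^{|\alpha|}\alpha!\,\langle h,G_\alpha f\rangle$.*

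*If $\alpha_j\le n_j-2$ for all $j$, there is an estimator $\hat G_\alpha$, a random bilinear form on bounded functions, with*
$$\mathbb E\langle h,\hat G_\alpha f\rangle=\langle h,G_\alpha f\rangle,\qquad \operatorname{Var}\langle h,\hat G_\alpha f\rangle\le CN^{-1}\|h\|^2\|f\|^2. \tag{1}$$
*If element $j$ is complete, there is also an unbiased $L^2(\mathcal T_j)$-valued version with $\mathbb E\|P_j(\hat G_\alpha-G_\alpha)f\|^2\le CN^{-1}\|f\|^2$.*

Two measurements are spent on $h$ and $f$, and each remaining one supplies a further factor $\Gamma$. No smoothing is involved.

## 3 Multivariate FPCA from Few Measurements

### 3.1 Estimation

For $K\ge1$, take the finest dyadic partition of $\mathcal T_j$ into at most $K$ cubes. Let $\Pi_j(K)$ be the orthogonal projection of $\mathcal H$ onto the functions on $\mathcal T_j$ that are polynomials of degree less than $s_j$ on each cube. For $J=1,2^{d_j},2^{2d_j},\dots$, let $\Lambda_j(J)=\Pi_j(J)-\Pi_j(J/2^{d_j})$, with $\Lambda_j(1)=\Pi_j(1)$. Abbreviate
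$$\Pi_j=\Pi_j(N),\qquad \Pi=\sum_j\Pi_j,\qquad Q_j=P_j-\Pi_j=\sum_{J>N}\Lambda_j(J).$$

Define $W_\alpha$ like $G_\alpha$, with $Q_j$ in place of $P_j$. Substituting $P_j=Q_j+\Pi_j$ in $G_\alpha$ and sorting by the last factor $\Pi_j$ gives
$$W_\alpha=G_\alpha-\sum_j\ \sum_{\alpha'+\alpha''+e_j=\alpha}G_{\alpha'}\Pi_jW_{\alpha''}, \tag{2}$$
where $e_j$ is the $j$-th unit vector.

A *word* is a product $B=W_{\alpha^0}D_1W_{\alpha^1}\cdots D_qW_{\alpha^q}$ with known bounded operators $D_i=\Pi D_i\Pi$. Its *content* is $\alpha=\alpha^0+\dots+\alpha^q$.

Put $\tau=\min(1,a_1,\dots,a_p)/10$ and $R=\lceil1/(2\tau)\rceil$. Split the subjects into $R+2$ groups of nearly equal size. The estimator is computed in four steps.

1. **Pilot.** Let $\Pi'=\sum_j\Pi_j(N^{1/4})$. From the first group, compute the symmetric part $\tilde\Gamma$ of $\Pi'\hat G_0\Pi'$. Let $(\tilde\nu,\tilde\psi)$ be its $m$-th eigenpair.

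2. **Expansion.** With $\mathcal R_z=(z-\tilde\Gamma)^{-1}$, define for $\iota=0,1$
$$v_\iota=\frac1{2\pi\mathrm i}\oint_{|z-\tilde\nu|=g/2}z^{\iota-1}\sum_{l=0}^R\Gamma\mathcal R_z\big[(\Gamma-\tilde\Gamma)\mathcal R_z\big]^l\tilde\psi\,\mathrm dz .$$
We have $\mathcal R_z=\Pi\mathcal R_z\Pi+z^{-1}\sum_jQ_j$. Hence the integrand is a finite linear combination of vectors $B\tilde\psi$, where $B$ is a word with at most $R+1$ factors $\Gamma$.

3. **Words.** Given a cut-off $u\ge1$, treat a word of content $\alpha$ as follows.

   (a) If $\alpha_j\le n_j-2$ for all $j$, use (2) to write it as a signed sum of products of operators $G_{\alpha'}$, $\alpha'\le\alpha$, and known operators. In each product, replace the $G_{\alpha'}$ by estimates from different groups, not using the first group.

   (b) If $\alpha_k=n_k-1$ for one $k$ and $\alpha_j\le n_j-2$ for $j\ne k$, split the word at its $n_k-1$ factors $Q_k$. This gives a sum of products of known operators and operators $W_{\alpha'}$ with $\alpha'_k=0$. Expand the $i$-th factor $Q_k$ into blocks $\Lambda_k(J_i)$, and keep the terms with $\prod_i(J_i/N)\le u$. Then proceed as in (a).

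   (c) Estimate every other word by zero.

   Call the resulting estimates $\hat v_0[u]$ and $\hat v_1[u]$.

4. **Eigenvalue and eigenfunction.** With $u_*=N^{1-2\beta}$, set
$$\hat c^2=\max\{\langle\tilde\psi,\hat v_0[u_*]\rangle,\,1/4\},\qquad \hat\nu_m=\langle\tilde\psi,\hat v_1[u_*]\rangle/\hat c^2 .$$
For a complete element, let $\hat\psi_m^{(j)}=P_j\hat v_0[u_*]/\hat c$, with the $L^2$-valued version of Proposition 1 as the leftmost factor. For a sampled element, put $J_*=N^{1-2\min(\beta,\kappa_j)}$ and
$$\hat\psi_m^{(j)}=\hat c^{-1}\sum_{J\le J_*}\Lambda_j(J)\,\hat v_0[J_*/J].$$
If $\beta=1/2$, use the cut-off $1$ in every term of this sum.

### 3.2 Asymptotic Properties

**Proposition 2 (Upper Bounds).** *Assume (A1)–(A4), and orient $\psi_m$ so that $\langle\psi_m,\tilde\psi\rangle\ge0$. There is a constant $c\ge0$ such that, uniformly over $\mathcal P$ and for every $j$,*
$$|\hat\nu_m-\nu_m|=O_p\big(N^{-\beta}\log^cN\big),\qquad \|\hat\psi^{(j)}_m-\psi^{(j)}_m\|=O_p\big(N^{-\min(\beta,\kappa_j)}\log^cN\big).$$
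*If $\beta=1/2$, one can take $c=0$.*

For lower bounds, the class must not be too small. We assume $g\le g_0L^2$, where $g_0>0$ depends only on $m$ and the numbers $d_j,s_j,n_j$.

**Proposition 3 (Lower Bounds).** *Assume (A1) and $g\le g_0L^2$. For every $\eta>0$ and every $j$,*
$$\liminf_{N\to\infty}\ \inf_{\hat\nu}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\nu-\nu_m|\ge N^{-\beta-\eta}\big)>0,$$
$$\liminf_{N\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal P}\ \mathbb P\Big(\min_\pm\|\hat\psi^{(j)}\pm\psi_m^{(j)}\|\ge N^{-\min(\beta,\kappa_j)-\eta}\Big)>0 .$$
*This remains true if $\sigma^2$ is known and the mean is known to be zero.*

Together, the two propositions show that $\nu_m$ can be estimated at rate $N^{-1/2}$ uniformly over $\mathcal P$ if and only if
$$n_j\ \ge\ 1+\frac{d_j}{4s_j}\qquad\text{for every sampled element } j. \tag{3}$$
The boundary case is included. The same condition is necessary and sufficient for root-$N$ estimation of $\psi_m^{(j)}$ when element $j$ is complete. Observing all other elements completely cannot compensate for one element that violates (3).

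**Proposition 4 (Without Gaussianity).** *Assume (A1) and $g\le g_0L^2$, and replace (A2) by $|X^{(j)}(t)|\le L$ for all $j,t$. Suppose a sampled element $k$ has $d_k>4s_k$. Then, whatever the fixed numbers $n_j$, the first bound of Proposition 3 holds with $N^{-\beta-\eta}$ replaced by a positive multiple of $N^{-4s_k/(4s_k+d_k)}$.*

This is the usual quadratic functional rate. We include it to show that the gain from further measurements depends on the distributional assumption.

**Extensions:** Proposition 2 can be applied to any positive fraction of the subjects. Suppose the numbers of measurements are independent Poisson variables with fixed positive means, independent of everything else. Then a positive fraction of the subjects satisfies (3). Under (A2)–(A4), eigenvalues are therefore root-$N$ estimable for all $d_j$ and all $s_j>0$.

## 4 Discussion and Outlook

For Gaussian data under (A1)–(A4), the accuracy of MFPCA is governed by two kinds of exponents. The exponent $\kappa_j$ concerns element $j$ alone and does not depend on $n_j$. The exponent $\beta$ is shared by all elements. It is set by the least favourable sampled element and grows linearly in that element's number of measurements until it reaches $1/2$. When (3) fails, doubling all $n_j$ improves the eigenvalue rate by a power of $N$, whereas doubling $N$ changes only a constant.

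For $\beta<1/2$, our bounds identify the exponents but leave a factor $N^{o(1)}$ undetermined. The estimator uses $g$ and the $s_j$, and its constants grow quickly with $R$. It serves to establish the rates, and we make no claim about its finite-sample performance. Unknown design densities, growing $m$ and growing $n_j$ are not covered.

## Proofs of Propositions

Define $A:L^2(\Omega)\to\mathcal H$ by $AU=\operatorname{Cov}(U,X(\cdot))$, so that $\Gamma=AA^*$. By (A3), $\operatorname{Var}X^{(j)}(t)\le L^2$, and hence $\operatorname{tr}\Gamma\le pL^2$. Taylor approximation on each dyadic cube gives
$$\|(P_j-\Pi_j(K))A\|^2\le CK^{-a_j},\qquad \|\Lambda_j(J)A\|^2\le CJ^{-a_j},\qquad \operatorname{rank}\Lambda_j(J)\le CJ. \tag{4}$$

**Proof of Proposition 1.** Let $\Theta=\sum_j\theta_jP_j$ with small $\theta_j$. Gaussian integration shows that
$$\log\mathbb E\exp\big(\langle X,v\rangle+\tfrac12\langle X,\Theta X\rangle\big)$$
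is a quadratic function of $v$. Whatever the mean of $X$, its Hessian is $\Gamma(I-\Theta\Gamma)^{-1}=\sum_\alpha\theta^\alpha G_\alpha$. Differentiating in $\theta$ at zero gives the cumulant formula.

For one subject, consider the variables
$$\sum_jY_1^{(j)}h^{(j)}(T_1^{(j)}),\qquad \sum_jY_2^{(j)}f^{(j)}(T_2^{(j)}),\qquad (Y_l^{(j)})^2\quad(3\le l\le\alpha_j+2,\ 1\le j\le p).$$
Given $X$, they are independent, with means $\langle X,h\rangle$, $\langle X,f\rangle$ and $\|X^{(j)}\|^2+\sigma^2$. Their joint cumulant involves only multilinear moments and is unaffected by shifts. It therefore equals $2^{|\alpha|}\alpha!\langle h,G_\alpha f\rangle$.

The moment–cumulant formula expresses this cumulant as a linear combination of products of moments, with one moment for each block of a partition. Evaluating different blocks on different subjects gives an unbiased estimator based on $|\alpha|+2$ subjects. Given the locations, all $Y$ have bounded moments of each fixed order. Moreover, $h$ and $f$ are evaluated at independent uniform locations. The second moment of the estimator is thus at most $C\|h\|^2\|f\|^2$. Averaging over disjoint sets of subjects proves (1).

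For a complete element, replace the first variable by $X^{(j)}$ itself. The same argument applies, since $\|X^{(j)}\|$ has bounded moments. ∎

**Lemma 1.** *Let $\hat G^0,\dots,\hat G^q$ be independent estimators as in Proposition 1, with targets $G^0,\dots,G^q$. Let $D_i$ be deterministic operators acting within a space of piecewise polynomials, with $\|D_i\|\le C$ and rank at most $CNu_i$, where $u_i\ge1$. Then $\hat B=\hat G^0D_1\hat G^1\cdots D_q\hat G^q$ is unbiased for $B=G^0D_1G^1\cdots D_qG^q$, and*
$$\operatorname{Var}\langle h,\hat Bf\rangle\le CN^{-1}u_1\cdots u_q\|h\|^2\|f\|^2.$$
*If $j$ is complete and $\hat G^0$ is the $L^2$-valued version, then $\mathbb E\|P_j(\hat B-B)f\|^2\le CN^{-1}u_1\cdots u_q\|f\|^2$.*

*Proof.* We use induction on $q$. Write $\hat B=\hat G^0D_1\hat B_1$, so that
$$\hat B-B=(\hat G^0-G^0)D_1\hat B_1+G^0D_1(\hat B_1-B_1).$$
Summing the induction hypothesis over an orthonormal basis of the range of $D_1^*$ gives
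$$\mathbb E\|D_1\hat B_1f\|^2\le Cu_1\cdots u_q\|f\|^2.$$
Now apply Proposition 1 to the first term, conditionally on $\hat B_1$, and the induction hypothesis to the second. For the last assertion, sum the bound for the second term over an orthonormal basis of $L^2(\mathcal T_j)$. The sum is controlled because $G^0$, which begins with $\Gamma$, has bounded Hilbert–Schmidt norm. ∎

**Lemma 2.** *Let $B$ be a word with at most $R+1$ factors $\Gamma$ and $\|D_i\|\le C$. Let $\hat B$ be its estimate with cut-off $u$. Put*
$$\ell(u)=(1+\log u)^{\max_jn_j},\qquad \epsilon(u)=N^{-\beta}+\max_kN^{-(n_k-1)a_k}u^{-a_k}.$$
*Then $\mathbb E\hat B-B=AB'$ with $\|B'\|\le C\ell(u)\epsilon(u)$. The variance bounds of Lemma 1 hold for $\hat B-\mathbb E\hat B$, with $\ell(u)^2u$ in place of $u_1\cdots u_q$.*

*Proof.* In case (a) there is no bias, and Lemma 1 applies with all $u_i=1$.

In the other cases, write each $\Gamma$ as $AA^*$. By (4), a factor $Q_j$ then contributes $\|A^*Q_jA\|\le CN^{-a_j}$, and a factor $\Lambda_k(J)$ contributes at most $CJ^{-a_k}$.

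In case (c), there are two possibilities. Either some $\alpha_k\ge n_k$, and we use $n_ka_k\ge\beta$. Or $\alpha_k\ge n_k-1$ for two indices $k$, and we use $(n_k-1)a_k\ge n_ka_k/2\ge\beta/2$ for both. Either way, $\|B'\|\le CN^{-\beta}$.

In case (b), put $x=\prod_i(J_i/N)$. At most $C\ell(y)$ tuples $(J_i)$ have $x\in(y,2y]$. An omitted term contributes at most $CN^{-(n_k-1)a_k}x^{-a_k}$ to $\|B'\|$. By Lemma 1, a retained term has standard deviation at most $C(x/N)^{1/2}\|h\|\|f\|$, and correspondingly in the $L^2$-valued case. Summing over $x>u$ and over $x\le u$, respectively, proves the claims. ∎

**Proof of Proposition 2.** By (1) and (4),
$$\mathbb E\|\tilde\Gamma-\Pi'\Gamma\Pi'\|_{\rm HS}^2\le CN^{-1/2},\qquad \|\Gamma-\Pi'\Gamma\Pi'\|\le CN^{-\min_ja_j/8}.$$
Hence $\|\tilde\Gamma-\Gamma\|\le N^{-\tau}$ with probability tending to one, uniformly over $\mathcal P$. We condition on a pilot with this property.

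For large $N$, the contour has distance at least $g/4$ from both spectra and from zero. It encloses $\nu_m$ and no other point of the spectrum of $\Gamma$. Also, $c_\psi=\langle\psi_m,\tilde\psi\rangle\to1$ uniformly, by (A4).

The sum in step 2 is a truncated Neumann series for $\Gamma(z-\Gamma)^{-1}\tilde\psi$, with remainder $O(N^{-\tau(R+1)})$. Cauchy's formula therefore gives
$$\|v_0-c_\psi\psi_m\|+\|v_1-\nu_mc_\psi\psi_m\|\le CN^{-1/2}. \tag{5}$$
The coefficients and operators in the words are bounded uniformly on the contour. After separating real and imaginary parts, Minkowski's inequality carries Lemma 2 over to $\hat v_\iota[u]-v_\iota$.

1. *Eigenvalue and complete elements.* We have $(u_*/N)^{1/2}=N^{-\beta}$. The inequality $\beta\le\beta_k$ is equivalent to $a_k(n_k-2\beta)\ge\beta$, so $\epsilon(u_*)\le2N^{-\beta}$. Thus $c_\psi^2$, $\nu_mc_\psi^2$ and, for complete $j$, $c_\psi\psi_m^{(j)}$ are estimated with error $O_p(\ell(u_*)N^{-\beta})$. Taking ratios gives the assertions. If $\beta=1/2$, then $\ell(u_*)=1$.

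2. *Sampled elements.* Let $e=\min(\beta,\kappa_j)$. Since $\psi_m=\nu_m^{-1}AA^*\psi_m$ and $e\le\kappa_j$, (4) gives
$$\|(P_j-\Pi_j(J_*))\psi_m\|^2\le CJ_*^{-a_j}\le CN^{-2e}.$$
By Lemma 2 and (4),
$$\mathbb E\|\Lambda_j(J)(\hat v_0[u]-v_0)\|^2\le C\ell(u)^2\big\{Ju/N+J^{-a_j}\epsilon(u)^2\big\}. \tag{6}$$
For $u=J_*/J$, the first term in braces equals $N^{-2e}$. For the second term, note that
$$J^{-a_j}N^{-2(n_k-1)a_k}(J_*/J)^{-2a_k}$$
is monotone in $J$. At $J=J_*$ it is at most $J_*^{-a_j}\le N^{-2e}$. At $J=1$ it equals $N^{-2a_k(n_k-2e)}\le N^{-2e}$, because $e\le\beta_k$. Summing (6) over the $O(\log N)$ levels and using (5) proves the bound.

   If $\beta=1/2$, we use $u=1$, and $\epsilon(1)\le2N^{-1/2}$. The sum of (6) is then at most $CJ_*/N=CN^{-2\kappa_j}$. ∎

The lower bound rests on the following weights. We write $|\mathbf k|$ for the sum of the entries of $\mathbf k$.

**Lemma 3.** *For integers $r,H\ge1$, there is a signed measure $\mu$ on $\{\mathbf k\in\mathbb N_0^r:|\mathbf k|\le H+r\}$ with total mass one and the following property. For every nonempty $S\subset\{1,\dots,r\}$, the marginal of $\mu$ on the coordinates in $S$ vanishes wherever $|\mathbf k_S|<H$.*

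*Proof.* For nonempty $E\subset\{1,\dots,r\}$, let
$$F_E(x)=1-\prod_{l\in E}(1-x_l)\sum_{\mathbf k\in\mathbb N_0^E,\ |\mathbf k|<H}x^{\mathbf k}.$$
The full geometric series would cancel the product. So this polynomial contains only monomials of degree between $H$ and $H+r$. Let $\mu$ be the coefficients of $\sum_E(-1)^{|E|-1}F_E$.

Taking the marginal on $S$ means setting $x_l=1$ for $l\notin S$. This leaves $F_E$ unchanged if $E\subset S$ and turns it into $1$ otherwise. Finally, $\sum_{E\not\subset S}(-1)^{|E|-1}$ equals $0$ for $S\ne\emptyset$ and $1$ for $S=\emptyset$. ∎

**Proof of Proposition 3.** It suffices to construct laws for one pair of constants $L,g$ and arbitrary $\sigma$. Rescaling then covers all $g\le g_0L^2$.

It also suffices to treat $m=1$. The processes below have leading eigenvalue at most $3$ and vanish on a fixed subcube of one domain. For $m>1$, we add on that subcube $m-1$ independent terms with disjoint smooth supports and eigenvalues $4,5,\dots$. Their law is the same under all hypotheses.

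*The exponents $1/2$ and $\kappa_j$.* These bounds are standard. First, let element $j$ and one other element be multiples $Z$ and $Z'$ of smooth bumps of norm one. Give $Z,Z'$ variances $2$ and $1$, and covariance either $1/2$ or $1/2+N^{-1/2}$. The Kullback–Leibler divergence between the complete samples is bounded, while $\nu_1$ and $\|\psi_1^{(j)}\|$ change by order $N^{-1/2}$.

Next, for sampled $j$, take
$$X^{(j)}=Z\Big(\chi+\delta^{1/2}\sum_{i=1}^K\zeta_i\phi_i\Big),\qquad Z\sim\mathrm N(0,1),\quad \zeta_i\in\{-1,1\}.$$
Here $\chi$ is a fixed bump of norm one. The $\phi_i$ are rescaled copies of a bump of height one, with supports of volume of order $1/K$, and all supports are disjoint. Let $\delta=c_0K^{-a_j}$ with small $c_0$, and $K\asymp N^{1-2\kappa_j}$. Even if $Z$ is revealed, the divergences are at most $CN\delta\le Cc_0K$. Fano's method (Tsybakov, 2009, Theorem 2.5 and Lemma 2.9) gives the lower bound $\delta^{1/2}\asymp N^{-\kappa_j}$.

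It remains to treat the exponent $\beta<1/2$. Relabel so that element $1$ is sampled with $\beta_1=\beta$, and let element $2$ be any other element. Since $\beta_1>\kappa_1$, only $\nu_1$ and $\psi_1^{(2)}$ need to be considered. Drop the index from $n_1,d_1,s_1,a_1$ and put $r=n-1$.

We construct chains of correlated variables that pass through $n+1$ regions of $\mathcal T_1$, so that no subject sees a whole chain. Constants may now depend on a small fixed $\eta>0$.

**1. Construction.** Set
$$K_k=N^{1+\eta(k+1)},\qquad \delta(k)=N^{-\eta}K_k^{-a},\qquad H=\Big\lceil\frac{1-2\beta}{\eta}\Big\rceil,\qquad D=\lceil4/a\rceil,$$
and $\Delta=N^{-r\eta-a(r+\eta(H+2r))}$. Then $\Delta\le\prod_{l=1}^r\delta(k_l)$ whenever $|\mathbf k|\le H+r$. Since $a(r+1-2\beta)=\beta$,
$$N^{-\beta-C_0\eta}\le\Delta\le N^{-\beta-r\eta},\qquad C_0=r+a(2r+1). \tag{7}$$
We take $\eta$ so small that $\beta+C_0\eta<1/2$.

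Let $\mu$ be as in Lemma 3. By solving a Vandermonde system, choose $\lambda_1,\dots,\lambda_D$ with $\sum_\theta\lambda_\theta\theta=1$ and $\sum_\theta\lambda_\theta\theta^j=0$ for $2\le j\le D$.

A *chain* is a pair $c=(\mathbf k,\boldsymbol\theta)$ with $\mathbf k\in\operatorname{supp}\mu$ and $\boldsymbol\theta\in\{1,\dots,D\}^r$. Put
$$\delta_{c,l}=\theta_l\,\delta(k_l),\qquad w_c=\Delta\,\mu(\mathbf k)\prod_{l=1}^r\frac{\lambda_{\theta_l}}{\delta(k_l)} .$$
The number of chains and the weights $w_c$ are bounded in $N$. For $j_1,\dots,j_r\in\{1,\dots,D\}$ and any function $\Phi$,
$$\sum_cw_c\,\Phi(\mathbf k)\prod_l\delta_{c,l}^{\,j_l}=\begin{cases}\Delta\sum_{\mathbf k}\mu(\mathbf k)\Phi(\mathbf k)&\text{if all }j_l=1,\\ 0&\text{otherwise.}\end{cases} \tag{8}$$

Take disjoint cubes $I_0,\dots,I_n$ in $\mathcal T_1$. Let $\chi_l$ be translates of a smooth bump, supported in $I_l$, with $\|\chi_l\|^2=b\in(0,1)$. Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)^2=1$. With independent standard normal variables $\zeta_{c,l,z}$, define
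$$f_{c,l}(t)=\delta_{c,l}^{1/2}\,\chi_l(t)\sum_z\zeta_{c,l,z}\,\phi\big(K_{k_l}^{1/d}t-z\big),\qquad l=1,\dots,r.$$
These functions are drawn once and are common to all subjects. They form the prior. The sum over $z$ has a covariance $\omega_{k_l}(t,t')$ that equals one for $t=t'$ and vanishes for $\|t-t'\|_\infty\ge2K_{k_l}^{-1/d}$.

Given these functions, let
$$X^{(1)}=Z_0\chi_0+Z_n\chi_n+\sum_{c}\sum_{l=1}^rZ_{c,l}f_{c,l},\qquad X^{(2)}\equiv Z_*,$$
and let all other elements be zero. The $Z$'s are centred and jointly Gaussian with unit variances. Under the two hypotheses $\pm$, their only nonzero covariances are
$$\operatorname{Cov}(Z_0,Z_{c,1})=\pm\rho w_c$$
and
$$\operatorname{Cov}(Z_{c,l},Z_{c,l+1})=\operatorname{Cov}(Z_{c,r},Z_n)=\operatorname{Cov}(Z_*,Z_0)=\operatorname{Cov}(Z_*,Z_n)=\rho.$$
The constant $\rho>0$ is chosen so small that the covariance matrices $\Sigma^\pm$ have spectrum in $[1/2,3/2]$.

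The Hölder norm of each $f_{c,l}$ is $O_p(N^{-\eta/2}\sqrt{\log N})$. So (A3) holds with prior probability tending to one, for an $L$ that does not depend on $\eta$.

**2. Separation.** Let $\mathbf M$ be the Gram matrix of the functions that multiply the $Z$'s. Its mean $\bar{\mathbf M}$ is diagonal, with entries $1,b,b$ and $b\delta_{c,l}$. The finite range of the $\omega_k$ gives $\|\mathbf M-\bar{\mathbf M}\|=O_p(K_0^{-1/2})=o_p(\Delta)$.

The leading eigenpair $(\nu_1,v)$ of $\Sigma^{1/2}\mathbf M\Sigma^{1/2}$ determines $\|\psi_1^{(2)}\|^2=(\Sigma^{1/2}v)_*^2/\nu_1$. By interlacing, the first eigenvalue is at least $1$ and the second is at most $b+o_p(1)$. Hence (A4) holds with $g=(1-b)/2$, with prior probability tending to one. Moreover, replacing $\mathbf M$ by $\bar{\mathbf M}$ changes $\nu_1$ and $\|\psi_1^{(2)}\|^2$ by $o_p(\Delta)$.

After this replacement, the two quantities are the leading eigenvalue $\bar\nu^\pm$ of $\bar{\mathbf M}^{1/2}\Sigma^\pm\bar{\mathbf M}^{1/2}$ and the squared $*$-coordinate $\pi^\pm$ of its eigenvector. Let $\nu_\circ>1$ solve $z-1=2\rho^2b/(z-b)$. Then $\bar\nu^\pm\to\nu_\circ$. All limits below are uniform on a small complex neighbourhood of $\nu_\circ$.

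Eliminate the tridiagonal block $\mathbf M_c$ of each chain by a Schur complement. This adds sign-independent terms $y_0(z),y_n(z)=o(1)$ to the diagonal entries $0$ and $n$. It also creates an entry $\pm y(z)$ between them, where
$$y(z)=(\rho b)^{r+1}\sum_c\frac{w_c\prod_l\delta_{c,l}}{\det(z-\mathbf M_c)}=(\rho b)^{r+1}\Delta z^{-r}(1+o(1)).$$
The last step uses (8), the bound $\sum_c|w_c|\prod_l\delta_{c,l}\le C\Delta$, and $\det(z-\mathbf M_c)\to z^r$.

Eliminating the coordinates $0$ and $n$ as well shows that the $(*,*)$ entry of the resolvent is $1/(z-1-S^\pm(z))$, with
$$S^\pm=\rho^2b\,\frac{2(z-b)-y_0-y_n\pm2y}{(z-b-y_0)(z-b-y_n)-y^2}=S_N\pm\Delta V_N .$$
Here $S_N$ and $V_N$ do not depend on the sign, and
$$S_N\to S=\frac{2\rho^2b}{z-b},\qquad V_N\to V=\frac{2\rho^2b(\rho b)^{r+1}}{z^r(z-b)^2}.$$
We have $\bar\nu^\pm-1=S^\pm(\bar\nu^\pm)$ and $1/\pi^\pm=1-(S^\pm)'(\bar\nu^\pm)$. Subtracting gives
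$$\frac{\bar\nu^+-\bar\nu^-}{\Delta}\to\frac{2V}{1-S'},\qquad \frac{1/\pi^+-1/\pi^-}{\Delta}\to-2V\Big(\frac{S''}{1-S'}+\frac{V'}{V}\Big),$$
both evaluated at $z=\nu_\circ$. The first limit is positive. So is the second, because $S''/(1-S')<2/(z-b)$ and $V'/V=-r/z-2/(z-b)$. Thus the two priors separate both $\nu_1$ and $\|\psi_1^{(2)}\|$ by order $\Delta$.

**3. Clusters.** We reveal $Z_*$ for every subject. The elements other than the first then carry no further information.

Call two distinct locations in the same cube $I_l$, $1\le l\le r$, a *$k$-pair* if their sup-distance is less than $2K_k^{-1/d}$. They may belong to the same subject. Link two subjects if they share a $0$-pair, and call the connected components *clusters*. Given the locations, different clusters are independent under each mixture.

Suppose prescribed pairs of measurements form a forest. Removing leaves one at a time shows that the probability of their being pairs of prescribed levels $k$ is at most the product of the factors $C/K_k$. With $q_0=\lceil2/\eta\rceil$, the probability that some cluster has more than $q_0$ subjects is therefore at most $CN^{q_0+1}K_0^{-q_0}\to0$.

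Call a cluster *exceptional* if there are a nonempty set $S\subset\{1,\dots,r\}$ and levels $k_l\le H+r$ with $\sum_{l\in S}k_l\ge H$, such that the cluster contains a $k_l$-pair in $I_l$ for every $l\in S$.

These $|S|$ pairs are disjoint. In a cluster of $q$ subjects, they can be extended to a forest by at least $q-1-|S|$ further $0$-pairs, each joining groups of subjects that were not yet connected. For $q\le q_0$, the expected number of exceptional clusters of size $q$ is thus at most
$$CN^q\,N^{-|S|-\eta H}\,N^{-(q-1-|S|)}=CN^{1-\eta H}. \tag{9}$$

**4. Moments within a cluster.** Fix the locations and a cluster of $q\le q_0$ subjects. Given the $f_{c,l}$, its data, including the values of $Z_*$, are $\mathrm N(0,\mathbf C_0+\mathbf E^\pm)$. Here $\mathbf C_0$ is the covariance matrix obtained by setting all $f_{c,l}$ to zero, and it does not depend on the sign. Both $\mathbf C_0$ and $\mathbf C_0+\mathbf E^\pm$ have smallest eigenvalue at least $\min(1/2,\sigma^2)$.

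We claim that for $j\le D$ and $\|\xi\|\le1$,
$$\big|\mathbb E(\xi^\top\mathbf E^+\xi)^j-\mathbb E(\xi^\top\mathbf E^-\xi)^j\big|\le C\Delta\cdot\mathbf 1\{\text{the cluster is exceptional}\}. \tag{10}$$

Let $\xi_T$ be the entry of $\xi$ that belongs to location $T$, and write $T\in i$ for the locations of subject $i$. Define vectors and matrices indexed by the subjects of the cluster:
$$(\mathbf x_l)_i=\sum_{T\in i}\xi_T\chi_l(T),\qquad (\mathbf F_{c,l})_i=\sum_{T\in i}\xi_Tf_{c,l}(T),$$
$$\mathbf V_l(k)_{ii'}=\sum_{T\in i,\ T'\in i'}\xi_T\xi_{T'}\chi_l(T)\chi_l(T')\,\omega_k(T,T').$$
The stacked vector $\mathbf F=(\mathbf F_{c,l})$ is centred Gaussian. Its covariance matrix $\mathbf V$ is block diagonal, with blocks $\delta_{c,l}\mathbf V_l(k_l)$. Furthermore,
$$\xi^\top\mathbf E^\pm\xi=\mathbf F^\top\boldsymbol\Omega\mathbf F+2(\mathbf u_n\pm\mathbf u_0)^\top\mathbf F .$$
The matrix $\boldsymbol\Omega$ has identity blocks on its diagonal and blocks $\rho I$ between $(c,l)$ and $(c,l+1)$. The nonzero blocks of $\mathbf u_0$ are $\rho w_c\mathbf x_0$, at the positions $(c,1)$. Those of $\mathbf u_n$ are $\rho\mathbf x_n$, at the positions $(c,r)$.

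With $\mathbf u=\mathbf u_n\pm\mathbf u_0$, the $j$-th cumulant of this quadratic form is
$$2^{j-1}(j-1)!\operatorname{tr}(\boldsymbol\Omega\mathbf V)^j+2^{j-1}j!\,\mathbf u^\top\mathbf V(\boldsymbol\Omega\mathbf V)^{j-2}\mathbf u,$$
where the second term is absent for $j=1$. The sign enters only through $\mathbf u_0^\top\mathbf V(\boldsymbol\Omega\mathbf V)^{j-2}\mathbf u_n$.

Expand this expression over walks from $l=1$ to $l=r$ with steps in $\{-1,0,1\}$. Each $l$ is visited some number $j_l\in\{1,\dots,D\}$ of times, which gives the factor $w_c\prod_l\delta_{c,l}^{j_l}$. By (8), every walk except $1,2,\dots,r$ contributes zero. That walk contributes
$$\rho^{r+1}\Delta\sum_{\mathbf k}\mu(\mathbf k)\,\mathbf x_0^\top\mathbf V_1(k_1)\cdots\mathbf V_r(k_r)\,\mathbf x_n=O(\Delta). \tag{11}$$

Now write $\mathbf V_l(k)=\mathbf V_l^\circ+\mathbf V_l'(k)$, where $\mathbf V_l^\circ$ collects the terms with $T=T'$. The matrix $\mathbf V_l^\circ$ is diagonal and does not depend on $k$. The matrix $\mathbf V_l'(k)$ vanishes unless the cluster has a $k$-pair in $I_l$. Expand (11) according to the set $S$ of primed factors.

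- For $S=\emptyset$, we obtain a multiple of $\sum_i(\mathbf x_0)_i\prod_l(\mathbf V_l^\circ)_{ii}(\mathbf x_n)_i$. This is zero, since no subject has a location in each of the $n+1$ cubes.
- For $S\ne\emptyset$, only the marginal of $\mu$ on $S$ enters. Terms with $|\mathbf k_S|<H$ vanish by Lemma 3. Terms with $|\mathbf k_S|\ge H$ vanish unless the cluster is exceptional.

The cumulants are bounded, and moments are polynomials in cumulants. This proves (10).

**5. Distance between the mixtures.** Let $\varphi_{\mathbf C}$ be the density of $\mathrm N(0,\mathbf C)$. With $\partial$ the gradient in the data,
$$\frac{\mathrm d}{\mathrm dt}\varphi_{\mathbf C_0+t\mathbf E}=\tfrac12(\partial^\top\mathbf E\,\partial)\varphi_{\mathbf C_0+t\mathbf E}.$$
For $t\in[0,1]$, these covariance matrices are bounded below. So all derivatives of fixed order are bounded in $L^1$. Also $\mathbb E\|\mathbf E^\pm\|^j\le CN^{-aj/2}$, because $\delta(k)\le N^{-a}$. Taylor's formula shows that the mixture densities of the cluster are
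$$\sum_{j=0}^D\frac{\mathbb E(\partial^\top\mathbf E^\pm\partial)^j}{2^jj!}\,\varphi_{\mathbf C_0}=\varphi_{\mathbf C_0}(1+\mathsf p^\pm),$$
up to an $L^1$ error of order $N^{-a(D+1)/2}\le N^{-2}$.

The polynomials $\mathsf p^\pm$ have bounded degree and coefficients $O(N^{-a/2})$. By (10), the coefficients of $\mathsf p^+-\mathsf p^-$ are $O(\Delta)$, and they vanish for non-exceptional clusters.

On the ball of radius $\log N$, we have $|\mathsf p^\pm|\le1/2$ for large $N$. Restricting the approximating densities to this ball costs another $O(N^{-2})$ in $L^1$. The squared Hellinger distance between nonnegative functions is at most their $L^1$ distance. By the triangle inequality, the squared Hellinger distance for the cluster is at most
$$CN^{-2}+C\int\varphi_{\mathbf C_0}(\mathsf p^+-\mathsf p^-)^2\ \le\ CN^{-2}+C\Delta^2\,\mathbf 1\{\text{exceptional}\}.$$

Sum over the clusters and average over the locations. By (9) and (7), the squared Hellinger distance between the two full mixtures is at most
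$$o(1)+CN^{-1}+CN^{1-\eta H}\Delta^2\ \le\ o(1)+CN^{-2r\eta}\to0 .$$
No test can therefore distinguish the mixtures asymptotically. By step 2, every estimator of $\nu_1$ or of $\|\psi_1^{(2)}\|$ errs by a fixed multiple of $\Delta$ with probability at least $1/2-o(1)$ under some law in $\mathcal P$. Since $\eta$ can be taken arbitrarily small in (7), the proposition follows. ∎

**Proof of Proposition 4.** Relabel so that $k=1$, and drop this index. The reductions at the start of the preceding proof apply, with random signs as the coefficients of the added terms. Use three cubes $I_0,I_1,I_2$, and let
$$X^{(1)}=Z_0\chi_0+Z_2\chi_2+Z_1\delta^{1/2}\sum_{i=1}^K\zeta_i\phi_i,\qquad X^{(2)}\equiv Z_* .$$
The $\phi_i$ are disjoint rescaled bumps in $I_1$, of height one and squared norm of order $1/K$. Under the prior, the $\zeta_i$ are independent random signs. Take $K\asymp N^{2d/(4s+d)}$ and $\delta=c_0K^{-a}$. Let $(Z_*,Z_0,Z_1,Z_2)\in\{-1,1\}^4$ have probabilities
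$$\tfrac1{16}\big\{1+\tfrac18(z_*z_0\pm z_0z_1+z_1z_2+z_2z_*)\big\}.$$
The process is bounded and satisfies (A3). The calculation in step 2 above, with $r=1$ and a single chain, verifies (A4). It also shows that the leading eigenvalues differ by order $\delta\asymp N^{-4s/(4s+d)}$.

Reveal $(Z_*,Z_0,Z_2)$, whose law does not depend on the sign. Link two subjects if they have locations in the support of the same $\phi_i$. Since $d>4s$, the ratio $K/N$ grows polynomially. As in step 3, all clusters have bounded size with probability tending to one. The expected number of clusters with at least two subjects is $O(N^2/K)$.

For an isolated subject, the variables $\zeta_iZ_1$ are independent random signs, independent of the revealed variables. The two hypotheses then give the same law.

In any other cluster, condition on the revealed variables. The measurements in $I_1$ are Gaussian noise plus a centred random vector $\mathbf v$ with $\|\mathbf v\|^2\le C\delta$. With $\mathbf v'$ an independent copy, their $\chi^2$ divergence from pure noise is
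$$\mathbb E\exp(\mathbf v^\top\mathbf v'/\sigma^2)-1\le C\delta^2 .$$
The squared Hellinger distance between the full mixtures is thus at most $o(1)+CN^2\delta^2/K\le o(1)+Cc_0^2$. Choosing $c_0$ small completes the proof. ∎
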